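# Step Size and Memory in Active Subspace Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Active subspace selection minimizes a nuclear norm regularized loss by thresholding $X-\tau\nabla f(X)$, solving the problem exactly on the resulting singular subspaces, and discarding unused directions. We ask how its speed depends on the step $\tau$ and on what is discarded. For the $\ell_1$ and $\ell_2$ norms the step is irrelevant, and keeping every direction gives an accelerated rate. We prove that for the nuclear norm these roles are reversed. For every $\tau\ge1/L$ and every discarding policy, the worst-case number of iterations is $\Theta(\kappa\rho\log(1+\frac1{\rho\epsilon}))$, where $\kappa=L/\mu$ is the condition number and $\rho=\max\{1,\mu\tau\}$. Thus unlimited memory saves at most a constant factor, while the greedy limit $\tau=\infty$ is exponentially slower than a well-scaled step. The absence of acceleration and the exponential separation both persist when the solution has rank one.

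## 1. Introduction

We study the problem

$$\min_{X\in\mathbb R^{m\times n}}F(X)=f(X)+\lambda\|X\|_*,\tag{1}$$

where $\lambda>0$ and the Hessian of $f$ has spectrum in $[\mu,L]$, with $\mu>0$. We write $\kappa=L/\mu$.

Hsieh & Olsen (2014) solve (1) through a sequence of small problems. They take the singular vectors of $X-\nabla f(X)$ with singular value above $\lambda$, join them to those of $X$, and minimize $F$ on the resulting *active subspace*. Greedy methods (Shalev-Shwartz et al., 2011; Dudik et al., 2012; Zhang et al., 2012) instead take their directions from $\nabla f(X)$ alone, and accumulate them. Hsieh and Olsen attribute their advantage over these methods to the removal of old directions.

Two design choices are involved. The first is the *step* $\tau$ in the thresholded matrix $X/\tau-\nabla f(X)$, which is $1$ for Hsieh and Olsen and $\infty$ for greedy selection. The second is *memory*. Which of the two governs the number of iterations?

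The vector cases suggest an answer. The nuclear norm is the $\ell_1$ norm on diagonal matrices and the $\ell_2$ norm on single columns. In both cases the step has no effect, and memory improves $\kappa$ to $\sqrt\kappa$. In this paper we show that general matrices behave in the opposite way. Starting from zero, the number of iterations needed to reduce the optimality gap by a factor $\epsilon$ is as follows.

| Regularizer and step | No memory | Full memory |
|---|---|---|
| $\ell_1$ or $\ell_2$, any $\tau$ | $O(\kappa\log\frac1\epsilon)$ | $O(\sqrt\kappa\log\frac1\epsilon)$ |
| nuclear, $1/L\le\tau\le1/\mu$ | $\Theta(\kappa\log\frac1\epsilon)$ | $\Theta(\kappa\log\frac1\epsilon)$ |
| nuclear, $\tau=\infty$ | $\Theta(\kappa/\epsilon)$ | $\Theta(\kappa/\epsilon)$ |

Our contribution is the lower bounds, including the whole transition between the last two rows. They hold although the method computes untruncated SVDs and solves every sub-problem exactly.

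## 2. Background Material

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $S_\lambda$ for singular value shrinkage. For symmetric $M$, the matrix $M_+$ is its positive part, and its *positive eigenspace* is $\operatorname{col}(M_+)$. The symbols $\lesssim$, $\asymp$, $O$, $\Omega$ and $\Theta$ hide absolute constants. We put $h_t=F(X_t)-F(X^*)$ and $1/\infty=0$.

> **Algorithm 1: Active subspace selection with step $\tau\in(0,\infty]$**
>
> **Input:** $X_0$, with column space $\mathcal U_0$ and row space $\mathcal V_0$.
>
> For $t=0,1,\dots$
>
> 1. Let $\mathcal U_G,\mathcal V_G$ be spanned by the left and right singular vectors of $X_t/\tau-\nabla f(X_t)$ with singular value above $\lambda$.
> 2. Choose $\mathcal U_{t+1}$ with $\operatorname{col}(X_t)+\mathcal U_G\subseteq\mathcal U_{t+1}\subseteq\mathcal U_0+\dots+\mathcal U_t+\mathcal U_G$. Choose $\mathcal V_{t+1}$ likewise.
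> 3. Let $X_{t+1}$ minimize $F$ over matrices with columns in $\mathcal U_{t+1}$ and rows in $\mathcal V_{t+1}$.

A *memory policy* is any way of making the choice in line 2. The smallest choice is *no memory*, and the largest is *full memory*. Hsieh and Olsen use $\tau=1$ and no memory.

Define $\ell_X(Z)=\langle\nabla f(X),Z\rangle+\lambda\|Z\|_*$. This function is convex and positively homogeneous. Hence a point $X$ of a linear space $\mathcal L$ minimizes $F$ on $\mathcal L$ if and only if

$$\ell_X(X)=0\quad\text{and}\quad\ell_X\ge0\text{ on }\mathcal L.\tag{2}$$

The next two theorems follow from classical proximal gradient and conjugate gradient arguments (Nesterov, 2013; Nemirovski & Yudin, 1983). We record them for comparison. Put

$$\kappa_\tau=\frac{\max\{1,L\tau\}}{\min\{1,\mu\tau\}},\qquad\rho=\max\{1,\mu\tau\},\qquad T_\tau(\epsilon)=\kappa\rho\log\Big(1+\frac1{\rho\epsilon}\Big),$$

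with $T_\infty(\epsilon)=\kappa/\epsilon$. Note that $\kappa_\tau=\kappa\rho$ when $\tau\ge1/L$.

**Theorem 1.** *Under any memory policy, $h_{t+1}\le(1-1/\kappa_\tau)h_t$. If $\tau\ge1/L$ and $X_0=0$, then $h_t\le\epsilon h_0$ for all $t\ge6T_\tau(\epsilon)$.*

**Theorem 2.** *For vectors regularized by the $\ell_1$ or $\ell_2$ norm, the method started at zero does not depend on $\tau$. With full memory, $h_{s+T}\le2\sqrt\kappa\,h_s/T$ for all $s\ge0$ and $T\ge1$.*

Appendices 6.1 and 6.2 contain the proofs.

## 3. Our Proposed Construction

We first prescribe a slow run of Algorithm 1 and then fit a loss to it.

Multiplying $f$ and $\lambda$ by a constant, and dividing $\tau$ by it, leaves the iterates unchanged. So we assume $\mu=1/2$. Replacing $f(X)$ by $s^2f(X/s)$ and $\lambda$ by $s\lambda$ only rescales the iterates. So we may take $\lambda$ as large as we like.

Our iterates will be positive semidefinite, with $\nabla f(X_t)=G_t-\lambda I$ for symmetric $G_t$ satisfying $\|G_t\|_2\le\lambda$. Line 1 then selects the positive eigenspace of $X_t/\tau-G_t$.

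### 3.1. Hiding a direction

With the $\ell_1$ norm, a coordinate that violates optimality is always selected. A matrix can conceal a violation. We border it with one small row and column, indexed by a fresh *decoy* direction $z_t$, so that the selected vector becomes $c+z_t$ for a fixed and useless $c$. At the next iteration we move the border to $z_{t+1}$. The stored subspace keeps growing but never gains the direction it needs.

We do this in a block with orthonormal basis $e_1,e_2,e_3,z_0,\dots,z_N$. Its leading $2\times2$ submatrix is called the *corner*. Call $(\alpha,b)$ *admissible* if either

- $\alpha=0$ and $b=1/2$, or
- $\alpha=1$, $0<b\le1/2$ and $b^2\ge1/\tau$.

Set $\delta=b^2$, $c=e_1+be_2+e_3$, and

$$\hat Y=\begin{pmatrix}\alpha&b\\b&-1\end{pmatrix}\oplus(-11\delta)\oplus(-\delta I),\qquad\hat X=\alpha e_1e_1^\top,$$

$$\hat{\mathcal W}_t=\operatorname{span}(e_1,c,z_0,\dots,z_{t-1}).$$

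The block will wait at $\hat X$ and later jump to $\hat Y_+$. Write $G(R)=\hat X-\hat Y+R$.

**Lemma 1 (Decoys).** *For admissible $(\alpha,b)$ there are symmetric matrices $\hat R_0,\dots,\hat R_N,\hat R_{\rm ex}$, all zero in the corner, such that for $0\le t\le N$:*

*(a) $G(\hat R_t)$ and $G(\hat R_{\rm ex})$ are positive semidefinite on $\hat{\mathcal W}_t$ and have zero $(1,1)$ entry.*

*(b) The positive eigenspace of $\hat X/\tau-G(\hat R_t)$ is spanned by $c+z_t$.*

*(c) The sum of $\operatorname{col}(\hat X)$ and the positive eigenspace of $\hat X/\tau-G(\hat R_{\rm ex})$ contains $\operatorname{col}(\hat Y_+)$.*

*(d) $\hat R_t=\delta(e_1e_3^\top+e_3e_1^\top)+O_t$, where $\|O_t\|\lesssim b^2$ and $O_t$ is supported on the entries $(z_t,e_i)$, $(e_i,z_t)$ and $(z_t,z_t)$. The matrix $\hat R_{\rm ex}$ is supported on the leading $3\times3$ submatrix, and $\|\hat R_{\rm ex}\|\lesssim b$.*

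*(e) If $\alpha=1$, there is also a symmetric $\hat R_{-1}$, zero in the corner and of norm $O(1)$, such that $\hat Y-\hat R_{-1}$ has positive eigenspace $\hat{\mathcal W}_0$.*

*(f) For $s\in\{\frac12,1\}$, the matrix $((1-s)\hat X+s\hat Y)_+$ has rank one and is supported in the corner. Its distance from $\hat X$ is $O(b)$, and its $(1,2)$ entry is $\Omega(b)$.*

*If $\alpha=0$, these matrices do not depend on $\tau$.*

We prove this in Appendix 6.3. By (d) and (f), hiding a jump of size $b$ costs a gradient change of only $b^2$ per iteration. A long step permits a small $b$, and so makes hiding cheap.

### 3.2. Step 1: Scheduling the blocks

Take $N$ copies of the block, scale the $j$-th by $\sigma_j>0$, and let $Y=\bigoplus_j\sigma_j\hat Y$. For $0\le t\le N$, define block diagonal matrices $X_t,R_t$ and a subspace $\mathcal W_t$ as follows.

| Block $j$ at time $t$ | $X_t$ | $R_t$ | $\mathcal W_t$ |
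|---|---|---|---|
| solved, $j\le t$ | $\sigma_j\hat Y_+$ | $0$ | the whole block |
| exposed, $j=t+1$ | $\sigma_j\hat X$ | $\sigma_j\hat R_{\rm ex}$ | $\hat{\mathcal W}_t$ |
| hidden, $j>t+1$ | $\sigma_j\hat X$ | $\sigma_j\hat R_t$ | $\hat{\mathcal W}_t$ |

If $\alpha=0$, then $X_0=0$. If $\alpha=1$, we prepend $X_{-1}=0$ and $R_{-1}=\bigoplus_j\sigma_j\hat R_{-1}$, so that the run can still start at zero. In all cases set $G_t=X_t-Y+R_t$.

**Lemma 2.** *Let $f$ be strongly convex, with $\nabla f(X_t)=G_t-\lambda I$ and $\|G_t\|_2\le\lambda$ for all $t$. Started at $X_0$ or at zero, Algorithm 1 follows the schedule under every memory policy. If $\alpha=0$, this remains true when each iteration uses any nonempty set of steps and pools the selected directions.*

See Appendix 6.4.

### 3.3. Step 2: Fitting the loss

Let $\mathcal P$ be the space of matrices supported in the corners. Then $X_t\in\mathcal P$ and $R_t\in\mathcal P^\perp$. Write $X=X'+X''$ with $X'\in\mathcal P$ and $X''\in\mathcal P^\perp$. Let $\mathcal R:\mathcal P\to\mathcal P^\perp$ be an affine map with $\mathcal R(X_t)=R_t$ for all $t$, and let $l$ be the norm of its linear part. Define

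$$f(X)=\tfrac12\|X-Y\|^2+\langle\mathcal R(X'),X''\rangle+l^2\|X''\|^2-\lambda\operatorname{tr}X.\tag{3}$$

Through the coupling term, solving one block moves the decoys in all later blocks.

**Lemma 3.** *The quadratic (3) has Hessian spectrum in $[\frac12,2+4l^2]$, and $\nabla f(X_t)=G_t-\lambda I$. For large $\lambda$ the solution of (1) is $X_N=Y_+$, and*

$$h_t=\tfrac12\big(\|\hat Y_+\|^2-\alpha^2\big)\sum_{j>t}\sigma_j^2\qquad(0\le t\le N).\tag{4}$$

*With $\sigma_{N+1}=0$, the map $\mathcal R$ can be chosen so that*

$$l^2\lesssim\max_{1\le t\le N}\frac{\sigma_t^2+\sigma_{t+1}^2+b^2\sum_{j>t}\sigma_j^2}{\sigma_t^2}.\tag{5}$$

See Appendix 6.5.

**Relationship to other lower bounds.** The classical first-order bound is $\Omega(\sqrt\kappa\log\frac1\epsilon)$ (Nemirovski & Yudin, 1983). Stronger bounds for sparse methods exploit the small number of atoms added per iteration. Examples are the bound of Jaggi (2013) and the $\Omega(\kappa/k)$ bound of Garber (2026b) for $k$-fold sparse projection oracles. They do not apply to untruncated selection. The bounds of Halbey et al. (2026) and Grimmer & Liu (2026) concern linear minimization over strongly convex sets.

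The closest ideas come from numerical linear algebra. Knyazev & Lashuk (2007) showed that an adversarially varying preconditioner makes conjugate gradients, even with full memory, as slow as steepest descent. Here the selection rule is fixed, and a single quadratic must produce the variation by itself. Prescribing a whole convergence curve is an idea of Greenbaum et al. (1996), who did it for GMRES.

## 4. Convergence Analysis

Below, $C$, $\kappa_0$ and $\epsilon_0$ are positive absolute constants. The parameters $\lambda,\mu,L$ are arbitrary subject to $\kappa\ge\kappa_0$, and worst cases range over all dimensions.

For $1/L\le\tau\le1/\mu$, Theorem 1 shrinks the gap by a factor $1-1/\kappa$ per iteration. Up to the constant, nothing else constrains the convergence curve.

**Theorem 3 (Prescribed Convergence).** *Let $1=\varepsilon_0>\varepsilon_1>\dots>\varepsilon_N=0$ satisfy $\varepsilon_t\le(1-C/\kappa)\varepsilon_{t-1}$. There is a quadratic loss on which Algorithm 1, started at zero, has $h_t=\varepsilon_th_0$ for all $t\le N$. The same loss works for every step and every memory policy, even if each iteration pools the directions of all steps $\tau\in(0,\infty]$.*

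Longer steps are worse, by exactly the amount that Theorem 1 allows.

**Theorem 4 (Tight Complexity).** *Let $\tau\in[1/L,\infty]$ and $0<\epsilon\le1/2$, and fix any memory policy. The worst-case number of iterations needed to reduce the gap by a factor $\epsilon$ is*

$$\Theta\Big(\kappa\rho\log\Big(1+\frac1{\rho\epsilon}\Big)\Big)$$

*when starting from zero. For finite $\tau$ and arbitrary starting points it is $\Theta(\kappa\rho\log\frac1\epsilon)$. The lower bounds are attained by quadratic losses.*

Both theorems are proved in Appendix 6.6. Their instances have solutions of growing rank, whereas the method is meant for low rank. The next theorem shows that low rank does not remove the obstruction.

**Theorem 5 (Rank One).** *Let $\tau\in(0,\infty]$ and $0<\epsilon\le\epsilon_0$. There is a twice differentiable loss with $\operatorname{rank}X^*=1$ on which Algorithm 1, started at zero under any memory policy, needs*

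$$\Omega\big(\kappa\min\{\sqrt\rho,\ 1/\sqrt\epsilon\}\big)$$

*iterations to reduce the gap by a factor $\epsilon$.*

See Appendix 6.7.

**Relationship to known linear rates.** Allen-Zhu et al. (2017) obtain $O(\kappa\log\frac1\epsilon)$ on the nuclear norm ball, using a step of order $1/\mu$. Ding et al. (2020a; 2020b) select from the gradient alone and obtain linear rates that depend on a strict complementarity gap. Garber (2026a) avoids that assumption with a different Frank–Wolfe-type method. Theorem 5 shows that, for (1), exact solves on all violating singular vectors of all past gradients give no linear rate that depends only on $\kappa$ and the rank.

**Scope.** The obstruction lies in the selection rule, since accelerated proximal gradient solves these instances in $O(\sqrt\kappa\log\frac1\epsilon)$ steps. Our hard losses are not matrix completion losses. Our case $\tau=\infty$ adds every violating singular pair, rather than only the top one. We do not know whether Theorem 5 is tight. For $\tau<1/L$ with memory, we only place the complexity between $\kappa\log\frac1\epsilon$ and $\kappa_\tau\log\frac1\epsilon$.

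## 5. An Exactly Solvable Example

Without memory, the step matters even on a problem that one SVD solves.

**Theorem 6.** *Let $\mu\tau\ne1$ and $0\le q<|\mu\tau-1|/(\mu\tau+1)$, where the ratio is $1$ if $\tau=\infty$. There is a loss $f(X)=\frac\mu2\|X-B\|^2$ on $3\times3$ matrices, with a rank one solution, that has the following property. For every $T$, some starting point makes Algorithm 1 with no memory satisfy $h_T\ge q^{2T}h_0$, and $h_t>0$ for all $t$.*

See Appendix 6.8. For $\tau<1/L$ we may take $q=1-2\mu\tau$. With Theorems 1 and 4, this shows that for $\kappa\ge\kappa_0$ the memoryless method has complexity $\Theta(\kappa_\tau\log\frac1\epsilon)$ from arbitrary starting points, for every finite $\tau$. For the published choice $\tau=1$ this is

$$\Theta\Big(\frac{\max\{L,1\}}{\min\{\mu,1\}}\log\frac1\epsilon\Big).$$

In the example, $\lambda$ is not a singular value of $X^*-\nabla f(X^*)$, and yet the method never terminates. So the finite termination asserted in Theorem 8 of Hsieh & Olsen (2014) does not hold as stated.

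## 6. Appendix

### 6.1. Proof of Theorem 1

Write $X=X_t$ and $\ell=\ell_X$. For finite $\tau$, the matrix $P=S_{\tau\lambda}(X-\tau\nabla f(X))$ minimizes $\ell(Z)-\ell(X)+\|Z-X\|^2/(2\tau)$. Call the minimum $-\Delta$.

Let $s=\min\{1,1/(L\tau)\}$. The point $X+s(P-X)$ is feasible in line 3, so smoothness of $f$ and convexity of $\ell$ give $h_t-h_{t+1}\ge s\Delta$. Testing $Z=X+s'(X^*-X)$ with $s'=\min\{1,\mu\tau\}$ gives

$$\Delta\ge s'\big(\ell(X)-\ell(X^*)-\tfrac\mu2\|X^*-X\|^2\big)\ge s'h_t.$$

Since $ss'=1/\kappa_\tau$, the first claim follows. It is trivial for $\tau=\infty$.

Now let $\tau\ge1/L$ and $X_0=0$, so that $\ell(X)=0$ at every iterate. Put $\Gamma=(P-X)/\tau$, or $\Gamma=S_\lambda(-\nabla f(X))$ if $\tau=\infty$. In both cases $\|\nabla f(X)+\Gamma\|_2\le\lambda$. Hence

$$h_t\le-\ell(X^*)\le\langle\Gamma,X^*\rangle\le\|\Gamma\|\sqrt{2h_0/\mu}.$$

The feasible point $X+\Gamma/L$ decreases $F$ by at least $\|\Gamma\|^2/(2L)$. For finite $\tau$ this follows from $\Delta\ge\|P-X\|^2/(2\tau)$, and for $\tau=\infty$ from $\ell(\Gamma)=-\|\Gamma\|^2$. Therefore $h_t-h_{t+1}\ge h_t^2/(4\kappa h_0)$.

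Together the two estimates give $h_t-h_{t+1}\ge h_t(1/\rho+h_t/h_0)/(5\kappa)$. So $u_t=h_0/h_t$ satisfies $u_{t+1}\ge u_t+(1+u_t/\rho)/(5\kappa)$. It follows that $1+u_t/\rho\ge e^{t/(6\kappa\rho)}$ for finite $\rho$, and that $u_t\ge t/(5\kappa)$ for $\rho=\infty$. □

### 6.2. Proof of Theorem 2

Assume that zero is not optimal. Let $\mathcal L_t$ be the subspace on which $x_t$ is computed. For $\ell_1$, selection adds the zero coordinates with $|\nabla_if(x_t)|>\lambda$. For $\ell_2$, (2) gives $\|x_t/\tau-\nabla f(x_t)\|>\lambda$ at any non-optimal iterate, so selection adds $\nabla f(x_t)$. Neither rule depends on $\tau$.

With full memory, let $g_t$ be the least-norm subgradient of $F$ at $x_t$, for $t\ge1$. For $\ell_1$ it is the soft-thresholded gradient on the coordinates outside $\mathcal L_t$, and on those coordinates $|\nabla_if(x_{t-1})|\le\lambda$. For $\ell_2$ it is the component of $\nabla f(x_t)$ orthogonal to $\mathcal L_t$, and $\nabla f(x_{t-1})\in\mathcal L_t$. In both cases $g_t\in\mathcal L_{t+1}\cap\mathcal L_t^\perp$, and

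$$\|g_t\|^2\le\|\nabla f(x_t)-\nabla f(x_{t-1})\|^2\le2L(h_{t-1}-h_t).$$

The last inequality uses (2) and the smoothness and convexity of $f$. The $g_t$ are mutually orthogonal, and $h_t\le\langle g_t,x_s-x^*\rangle$ for $s\le t$. Summing over $s<t\le s+T$ gives $Th_{s+T}\le\sqrt{2Lh_s}\sqrt{2h_s/\mu}$. □

### 6.3. Proof of Lemma 1

Let $\theta=\alpha/\tau$, so that $0\le\theta\le\delta\le1/4$. On $\operatorname{span}(e_1,e_2,e_3)$ define

$$K=\begin{pmatrix}0&-b&\delta\\-b&1&0\\\delta&0&11\delta\end{pmatrix},\qquad Q=K-\theta e_1e_1^\top+10\delta cc^\top.$$

We have $K_{11}=0$ and $Kc=12\delta e_3$. In the basis $(e_1,c)$ of $\hat{\mathcal W}_0$, the form $K$ is therefore $\operatorname{diag}(0,12\delta)$. Also $\|Qc\|\lesssim\delta$.

We claim that $Q\succeq0$. For $x\in\mathbb R^3$, put $y=x_2-bx_1$ and $w=c^\top x=(1+\delta)x_1+by+x_3$. Then $x_1^2\le3(w^2+\delta y^2+x_3^2)$, and

$$\begin{aligned}x^\top Qx&=y^2-(\delta+\theta)x_1^2+2\delta x_1x_3+11\delta x_3^2+10\delta w^2\\&\ge y^2-3\delta x_1^2+10\delta x_3^2+10\delta w^2\\&\ge(1-9\delta^2)y^2+\delta x_3^2+\delta w^2\ge0.\end{aligned}$$

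*Hidden state.* On $\operatorname{span}(e_1,e_2,e_3,z_t)$ let $J=[I_3,\ -c]$ and $v=c+z_t$. Define $\hat R_t$ by requiring that

$$G(\hat R_t)=\theta e_1e_1^\top+J^\top QJ-10\delta vv^\top$$

on this space, and that $G(\hat R_t)=\delta I$ on the other decoys.

The leading $3\times3$ submatrix is $K$, which gives (a). Since $Jv=0$, the matrix $10\delta vv^\top-J^\top QJ$ has positive eigenspace $\operatorname{span}(v)$, which gives (b). The border consists of the column $-Qc-10\delta c$ and the diagonal entry $c^\top Qc-10\delta$. Both are $O(\delta)$, which gives (d).

*Exposed state.* Let $\pi$ be the positive eigenvalue of $\left(\begin{smallmatrix}\theta&b\\b&-1\end{smallmatrix}\right)$. Then $\pi=\theta+\delta/(1+\pi)\le1/2$, with eigenvector $p=(1+\pi)e_1+be_2$. Set

$$\hat R_{\rm ex}=\delta(e_1e_3^\top+e_3e_1^\top)-b(1+\pi)(e_2e_3^\top+e_3e_2^\top).$$

This satisfies (d). In the basis $(e_1,c)$ the form $G(\hat R_{\rm ex})$ is $\operatorname{diag}(0,(10-2\pi)\delta)$, and it is $\delta I$ on the decoys. This gives (a).

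Since $\hat R_{\rm ex}p=0$, the vector $p$ is an eigenvector of $\hat X/\tau-G(\hat R_{\rm ex})$ with eigenvalue $\pi$. If $\alpha=0$, it spans $\operatorname{col}(\hat Y_+)$. If $\alpha=1$, then $\operatorname{span}(e_1,p)=\operatorname{span}(e_1,e_2)$. This gives (c).

*Initial state.* Let $c'=be_2+e_3$ and $u=e_2-be_3$, and define $\hat R_{-1}$ by

$$\hat Y-\hat R_{-1}=\big(cc^\top+c'c'^\top-(1+2\delta)uu^\top\big)\oplus(-\delta I).$$

For $\alpha=1$ the right side has the same corner as $\hat Y$. Since $u$ is orthogonal to $\operatorname{span}(c,c')=\hat{\mathcal W}_0$, (e) follows.

*Part (f).* Only the corner $M=\left(\begin{smallmatrix}\alpha&sb\\sb&-s\end{smallmatrix}\right)$ contributes. Its eigenvalues satisfy $m_+>0>m_-$, and $M_+=m_+(M-m_-I)/(m_+-m_-)$. If $\alpha=1$, then $\operatorname{tr}M\ge0$, so the $(1,2)$ entry is at least $sb/2$. If $\alpha=0$, that entry is a positive constant. Finally, $M\mapsto M_+$ is nonexpansive and sends $\operatorname{diag}(\alpha,-s)$ to $\hat X$, so $\|M_+-\hat X\|\le\sqrt2\,b$. □

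### 6.4. Proof of Lemma 2

On a solved block, $G_t=\sigma_j(\hat Y_+-\hat Y)$ is positive semidefinite and orthogonal to $X_t$. Together with Lemma 1(a), this shows that $\langle G_t,X_t\rangle=0$ and that $G_t\succeq0$ on $\mathcal W_t$.

The compression of $\lambda I-G_t$ to $\mathcal W_t$ therefore has spectral norm at most $\lambda$. By (2), $X_t$ is the unique minimizer of $F$ among matrices with rows and columns in $\mathcal W_t$.

Suppose the method is at $X_t$ and all its subspaces so far lie in $\mathcal W_t$. By Lemma 1(b), the selected directions lie in $\mathcal W_{t+1}\supseteq\mathcal W_t$. By Lemma 1(c), their span together with $\operatorname{col}(X_t)$ contains $\operatorname{col}(X_{t+1})$. Hence $\mathcal U_{t+1}$ and $\mathcal V_{t+1}$ both lie between $\operatorname{col}(X_{t+1})$ and $\mathcal W_{t+1}$, and line 3 returns $X_{t+1}$.

If $\alpha=1$ and the start is zero, the first selected subspace is $\mathcal W_0$ by Lemma 1(e), so the first iterate is $X_0$. If $\alpha=0$, all the inclusions above hold for every $\tau$ at once. □

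### 6.5. Proof of Lemma 3

Let $\Lambda$ be the linear part of $\mathcal R$. The Hessian form of (3) is

$$\|X'\|^2+(1+2l^2)\|X''\|^2+2\langle\Lambda X',X''\rangle.$$

The last term is at most $\frac12\|X'\|^2+2l^2\|X''\|^2$ in absolute value, which gives the spectral bounds.

For $X\in\mathcal P$ the gradient is $X-Y+\mathcal R(X)-\lambda I$. Since $G_N=Y_+-Y\succeq0$, condition (2) shows that $Y_+$ is optimal when $\lambda\ge\|G_N\|_2$. For positive semidefinite $X\in\mathcal P$ we have $F(X)=\frac12\|X-Y\|^2$, and this gives (4).

It remains to construct $\mathcal R$. Put $D_t=X_t-X_{t-1}$ and $E_t=R_t-R_{t-1}$. For $t\ge1$ the $D_t$ lie in distinct blocks, and $\|D_t\|\asymp\sigma_tb$ by Lemma 1(f). By Lemma 1(d),

$$\|E_t\|^2\lesssim b^2(\sigma_t^2+\sigma_{t+1}^2)+b^4\sum_{j>t}\sigma_j^2.$$

The matrix $E_t$ involves only the leading $3\times3$ parts of blocks $t$ and $t+1$, and the borders indexed by $z_{t-1}$ and $z_t$. So $E_s\perp E_t$ when $s,t\ge1$ and $|s-t|\ge2$. Hence

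$$\Big\|\sum_{t\ge1}\xi_tE_t\Big\|^2\le2\sum_{t\ge1}\xi_t^2\|E_t\|^2.$$

If $\alpha=0$, define $\Lambda D_t=E_t$ and extend $\Lambda$ by zero on the orthogonal complement. This proves (5).

If $\alpha=1$, there is one more increment, $D_0=X_0$, and $\|E_0\|\lesssim\|D_0\|$. Let $D=\sum_{t\ge0}\xi_tD_t$. Since $D_0$ is diagonal, the $(1,2)$ entries of the blocks give $\sum_{t\ge1}\xi_t^2\|D_t\|^2\lesssim\|D\|^2$. The triangle inequality then gives $|\xi_0|\|D_0\|\lesssim\|D\|$. So $\Lambda D_t=E_t$ is again well defined and satisfies (5). □

### 6.6. Proofs of Theorems 3 and 4

*Theorem 3.* Take $\alpha=0$ and $\sigma_t^2=\varepsilon_{t-1}-\varepsilon_t$. By (5),

$$l^2\lesssim\max_t\frac{\varepsilon_{t-1}}{\varepsilon_{t-1}-\varepsilon_t}\le\frac\kappa C.$$

For large $C$ and $\kappa_0$ we get $2+4l^2\le\kappa/2=L$. Lemma 2 and (4) finish the proof. □

*Theorem 4.* The upper bounds are Theorem 1. Theorem 3 with $\varepsilon_t=(1-C/\kappa)^t$ for $t<N$ gives the lower bound $\Omega(\kappa\log\frac1\epsilon)$ for every step.

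For long steps, take $\alpha=1$, an admissible $b$, and $\sigma_j^2=(1-\eta)^j$ with $\eta=Cb^2/\kappa\le1/2$. By (5), $l^2\lesssim1+b^2/\eta$, so again $2+4l^2\le L$. By (4), for each fixed $t$,

$$h_t/h_0\to(1-\eta)^t\ge e^{-2\eta t}\qquad\text{as }N\to\infty.$$

*Arbitrary start.* If $4\le\rho<\infty$, choose $b^2=1/\rho$, which is admissible because $1/\tau=1/(2\rho)$. Starting at $X_0$ gives $\Omega(\kappa\rho\log\frac1\epsilon)$. If $\rho<4$, the bound from Theorem 3 suffices.

*Start at zero.* Here $\|\hat Y_+\|^2=1+b^2$, so the first iteration multiplies the gap by $b^2/(1+b^2)\ge\frac45b^2$. If $1/\rho+5\epsilon\le1/4$, choose $b^2=1/\rho+5\epsilon$. The number of iterations is then at least a constant times

$$\frac{\kappa}{1/\rho+5\epsilon}\,\log\Big(4+\frac4{5\rho\epsilon}\Big)\asymp T_\tau(\epsilon).$$

Otherwise $\rho<8$ or $\epsilon>1/40$. In either case $T_\tau(\epsilon)\lesssim\kappa\log\frac1\epsilon$, and Theorem 3 again suffices. □

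### 6.7. Proof of Theorem 5

The solution will lie in an extra block that is never exposed. The other blocks serve only to move its decoys.

*The blocks.* Fix admissible $(\alpha,b)$. Take a *main* block with these parameters and scale $1$, hidden at all times $0\le t\le N$. In this block let $Z=(\frac12(\hat X+\hat Y))_+$ and $d=\|Z-\hat X\|$. By Lemma 1(f), $Z$ has rank one and $d\asymp b$. We regard $Z$ and $\hat X$ as full matrices that vanish outside the main block.

Add $N$ blocks scheduled as in Section 3.2, with the admissible parameters $(\alpha,b')$, where $b'^2=b/2$. Give them a common scale $\sigma$, and let $A$ be the direct sum of their solved states. Choose $\sigma$ so that $\|A\|^2=d^2/8$. Then $\sigma^2\asymp b^2/N$. The proof of Lemma 2 applies unchanged to this schedule.

*The affine map.* For $1\le t\le N$, the main block adds a term of norm $O(b^2)$ to $E_t$, supported on the borders indexed by $z_{t-1}$ and $z_t$. The argument of Appendix 6.5 gives

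$$l^2\lesssim1+Nb'^2+\frac{b^4}{\sigma^2b'^2}\lesssim1+Nb.$$

We also require $\mathcal R(Z)=0$. This adds the increment $D_{N+1}=Z-\hat X-A$, of norm $O(b)$, with $\|E_{N+1}\|=\|R_N\|\lesssim b^2$. It is the only increment with a nonzero $(1,2)$ entry in the main block, and that entry is $\Omega(b)$. So for $D=\sum_t\xi_tD_t$ we have $|\xi_{N+1}|b\lesssim\|D\|$ and $\|D-\xi_{N+1}D_{N+1}\|\lesssim\|D\|$. Thus $l^2\lesssim1+Nb$ still holds.

*The loss.* Fix a convex $C^2$ function $\chi$ with bounded second derivative, with $\chi=0$ on $(-\infty,1/4]$ and $\chi'(1)=1$. Put $\Psi=Z-\hat X+2A$, and add to (3) the convex term

$$d^2\chi\big(\langle\Psi,X-\hat X\rangle/d^2\big).$$

Its Hessian is $O(1)$, because $\|\Psi\|^2=\frac32d^2$. For $t\ge0$ we have $\langle\Psi,X_t-\hat X\rangle\le2\|A\|^2=d^2/4$. At $X=0$ the inner product is $\alpha(\alpha-Z_{11})\le0$. So the new term and its gradient vanish along the schedule, and the run is unchanged.

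At $Z$ the new term has gradient $\Psi$, so $\nabla f(Z)+\lambda I=Z-Y+\Psi$. On the main block this equals $2Z-\hat X-\hat Y$, which is positive semidefinite and orthogonal to $Z$. On the other blocks it equals $2Y_+-Y\succ0$. By (2), $X^*=Z$ for large $\lambda$.

*The count.* We may take $N\asymp\kappa/b$ while keeping the Hessian spectrum in $[\frac12,L]$. For all $t\le N$, strong convexity gives

$$h_t\ge\tfrac14\|X_t-Z\|^2\ge d^2/4\ge c_1b^2,$$

where $c_1>0$ is absolute. The gap at zero is at most $\frac12\|Y_+\|^2\le1$.

Let $\epsilon_0=c_1/8$. If $\rho<4$, take $(\alpha,b)=(0,\frac12)$. Otherwise take $\alpha=1$ and $b^2=\max\{1/\rho,2\epsilon/c_1\}$. In both cases the relative gap exceeds $\epsilon$ for $N$ iterations. □

### 6.8. Proof of Theorem 6

Normalize $\mu=1$ and put $\theta=1/\tau\ne1$. Let $B=Y+\lambda I$, where $Y=\operatorname{diag}(1,-\gamma_2,-\gamma_3)$, the $\gamma_i>0$ are distinct, and $\lambda\ge1+\max_i\gamma_i$. Then $X^*=e_1e_1^\top$. In this proof, implied constants may depend on $\theta$ and the $\gamma_i$.

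Consider $X=rxx^\top$, where $x\ne e_1$ is a unit vector near $e_1$ and $r=x^\top Yx$. Its gap is $\frac12(1-r^2)$. Line 1 selects the positive eigenspace of $(\theta-1)X+Y$. This matrix is near $\operatorname{diag}(\theta,-\gamma_2,-\gamma_3)$ and has a positive $(1,1)$ entry. So it has exactly one positive eigenvalue $\pi$, with unit eigenvector $p$ near $e_1$.

Line 3 returns $r_+x_+x_+^\top$, where $(r_+,x_+)$ is the top Ritz pair of $Y$ on $\operatorname{span}(x,p)$. Since the gap decreases, all iterates have this form and stay near $X^*$.

*Rate.* Write $x=e_1+\xi+O(\|\xi\|^2)$ with $\xi\perp e_1$. To leading order the gap is $\sum_i(1+\gamma_i)\xi_i^2$. First-order perturbation of a simple eigenvector gives

$$x_i-p_i=m_i\xi_i+O(\|\xi\|^2),\qquad m_i=\frac{1+\gamma_i}{\theta+\gamma_i}\qquad(i=2,3).$$

Up to $O(\|\xi\|^2)$, one iteration therefore maps $\xi_i$ to $(1-sm_i)\xi_i$, where $s$ minimizes $\sum_i(1+\gamma_i)(1-sm_i)^2\xi_i^2$.

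Choose $\xi$ with $(1+\gamma_i)\xi_i^2$ proportional to $1/m_i$. Then $s=2/(m_2+m_3)$, and both $|\xi_i|$ are multiplied by $q_0=|m_2-m_3|/(m_2+m_3)$. The proportionality is preserved, so $h_T/h_0\to q_0^{2T}$ as $\xi\to0$ along this ray. As $\gamma_2\to0$ and $\gamma_3\to\infty$ we have $m_2/m_3\to\tau$, so we can arrange that $q_0>q$.

*No termination.* Suppose $x$ has no zero entry, as is true initially. The eigenvector equation reads

$$(\pi-Y_{ii})p_i=(\theta-1)r(x^\top p)x_i\ne0.$$

So the three ratios $p_i/x_i$ are distinct. It follows that the plane $\operatorname{span}(x,p)$ contains no coordinate vector, and that its normal has no zero entry.

Hence $x_+$ is not an eigenvector of $Y$, and $(Y-r_+I)x_+$ is a nonzero normal to the plane. Since $Y$ is diagonal, $x_+$ has no zero entry. By induction, no iterate equals $X^*$. □
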